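# The Price of a Depth Bound in Sparsest Equivalent Decision Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

A decision tree can be compressed, without changing any prediction, by replacing it with its sparsest equivalent form. This form is sought under a depth bound, and we ask how much compression the bound gives up. Suppose a classifier on binary features has one tree with $s$ leaves and another of depth $D$. We show that the answer changes abruptly at depth $d^*=D\log s/\log D$. Below a small constant multiple of $d^*$, the sparsest form can need $2^{\Omega(D/\log\log s)}$ leaves, close to the trivial bound $2^D$. At depth $70d^*$, it never needs more than $s^{4\log s}$. Further depth helps only slowly: over a wide range of $\Lambda$, the worst-case size at depth $\Lambda D$ is $s^{\Theta(\log s/\log\Lambda)}$. Coming within a fixed power of the unconstrained optimum can require depth exponential in $D$. For continuous features, we obtain quasi-polynomial size at depth $O(D\log^3 s)$ and the same tight rate for large $\Lambda$.

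## 1 Introduction

Many decision trees describe the same classifier. McTavish, Donnelly, Seltzer and Rudin [1] use this to compress ensembles and Rashomon sets losslessly, replacing each tree $T$ with a member of $\mathrm{Sp}(T,d)$, the set of smallest equivalent trees of depth at most $d$. The bound $d$ keeps their search tractable and limits inference time. They do not examine its effect on the result.

That effect is not obvious. A tree of depth $D$ may be equivalent to a far smaller tree with a few very long paths. A user would like to know whether searching to depth $2D$, or $D^2$, recovers most of the saving. Equivalently, if a classifier has a small tree and a shallow tree, must it have a tree that is nearly as small and nearly as shallow?

We answer this question with three contributions.

1. We show how to rebalance a small tree, using only the fact that a shallow equivalent exists. For binary features, the result has depth $O(D\log s/\log D)$ and size $s^{O(\log s)}$. The method extends to continuous features with somewhat weaker bounds.
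2. We show that this depth is optimal up to a constant factor. In particular, searching to any fixed multiple of the original depth can miss an exponential compression.
3. We determine the worst-case size at larger depths, up to a constant factor in the exponent.

## 2 Related Work

**Sparsest Equivalent Trees.** Equivalence of two trees can be tested in quadratic time [2]. Finding a smallest equivalent tree is NP-hard [3], even within any constant factor [4, 5]. These results concern the cost of finding the optimum. We study how the optimum itself depends on the depth bound of [1].

**Size and Depth.** The closest work we know is that of Chikalov, Hussain and Moshkov [6], who study when one tree minimizes both size and depth exactly. Moshkov [7] classifies the joint worst-case growth of the two measures over infinite families of attributes. Tree size has also been related to rank [8] and to randomized size [9]. Dahiya and Mahajan [10] bound depth by rank times the logarithm of Fourier sparsity, a bound that does not control the size of the shallow tree. To our knowledge, neither a superpolynomial tradeoff nor a quasi-polynomial simultaneous bound was known for the trees of a total Boolean function. Strong size–depth tradeoffs are known for resolution and monotone circuits [11, 12].

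**Techniques.** Our upper bound starts from the fact that a small tree has small Fourier $\ell_1$ norm [13], applied to the Efron–Stein decomposition. The observation that a constant restriction forces Fourier terms to cancel comes from work on parity decision trees [14, 15] and is also used in [10]. We add a way to obtain this cancellation while asking only a thinned-out copy of the small tree. Lemma A.1 is a tree-separator argument in the style of Brent [16]. Our lower bounds borrow pointer functions [17], the Prover–Delayer method [18], the sink function [19] and random samplers [20].

## 3 Preliminaries

The feature space is a product $\mathcal X=\mathcal X_1\times\dots\times\mathcal X_p$ with $\mathcal X_j\subseteq\mathbb R$. The features are *binary* if every $\mathcal X_j=\{0,1\}$. A tree asks queries $\mathbb 1\{x_j\le t\}$ and predicts $0$ or $1$ at each leaf. Its size $|T|$ is its number of leaves, and $T_v$ is its subtree at node $v$. A *box* is a nonempty subset of $\mathcal X$ obtained by restricting each feature to an interval. Logarithms are base 2.

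Two trees are *decision equivalent* if they compute the same classifier $f:\mathcal X\to\{0,1\}$.

**Definition 3.1 (Sparsest Size).** $L(f,d)$ is the least size of a tree of depth at most $d$ that computes $f$. If $T$ computes $f$, we also write $L(T,d)$. This is the size of the trees in $\mathrm{Sp}(T,d)$.

Call $f$ an *$(s,D)$-classifier* if it has a tree with at most $s$ leaves and a tree of depth at most $D$. Throughout, $s,D\ge2$ are integers with
$$\log s\le D\le s.$$
Outside this range, one of the two trees is already both small and shallow.

**Definition 3.2 (Price of a Depth Bound).** For a *slack* $\Lambda\ge1$, let
$$P(s,D,\Lambda)=\max_f\ \log L(f,\Lambda D),$$
where $f$ ranges over $(s,D)$-classifiers on any number of binary features. The *critical slack* is
$$\Lambda^*=\frac{\log s}{\log D}.$$

The shallow tree shows that $P(s,D,\Lambda)\le D$.

We describe trees as procedures that query an unknown input. A conjunction of $w$ literals can be checked with depth $w$ and $w+1$ leaves, by stopping at the first failure.

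## 4 Methods

Our main result is the following. Proofs of all statements are in Appendix B.

**Theorem 4.1.** There is an absolute constant $c>0$ such that, for all $\Lambda\ge2$:

1. If $\Lambda\le c\Lambda^*$, then $P(s,D,\Lambda)\ge cD/\log\Lambda$.
2. If $70\Lambda^*\le\Lambda\le s$, then $P(s,D,\Lambda)\le\min\left\{D,\ \dfrac{4\log^2s}{\log(\Lambda/(35\Lambda^*))}\right\}$.
3. If $\Lambda D\le s^c$, then $P(s,D,\Lambda)\ge c\min\left\{D,\ \dfrac{\log^2s}{\log\Lambda}\right\}$.

In particular, whenever $(35\Lambda^*)^2\le\Lambda\le s^c/D$,
$$P(s,D,\Lambda)=\Theta\!\left(\min\left\{D,\ \frac{\log^2 s}{\log\Lambda}\right\}\right).$$

Section 4.1 gives the upper bound. Sections 4.2 and 4.3 give the classifiers behind parts 1 and 3.

### 4.1 Rebalancing a Small Tree

**Expansions.** An *expansion* of $f$ on a box $Q$ is a finite identity
$$f(x)=c_0+\sum_a g_a(x)\qquad(x\in Q).$$
Each real-valued term $g_a$ depends only on a nonempty set $S_a$ of at most $D$ features, and has a weight $w_a\ge\sup_Q|g_a|$. The weight of the expansion is $\sum_a w_a$.

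**Lemma 4.2.** Let $f$ be an $(s,D)$-classifier.

- (a) It has an expansion on $\mathcal X$ of weight at most $s$.
- (b) If it has an expansion on $Q$ of weight less than $1/2$, it is constant on $Q$.
- (c) Let $\sigma:Q\to Q$ overwrite the features in a set $J$ with fixed values, and suppose $f\circ\sigma$ is constant on $Q$. Then any expansion on $Q$ yields another, whose terms are $g_a-g_a\circ\sigma$ for those $a$ with $S_a\cap J\ne\emptyset$. These terms have sets $S_a$ and weights $2w_a$.

Part (c) makes it useful to *guess* features. We walk down the small tree. At a feature that carries little weight, we skip the query and move to the smaller subtree. Each guess shrinks the subtree, so there are few guesses. The leaf we reach may be wrong, but part (c) then removes every term that avoids the guessed features, which is most of the weight.

**Algorithm for binary features.** Let $T$ be a tree for $f$ with at most $s$ leaves and no feature repeated on a path. Fix $R\ge2$ and set
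$$B=D^{1/3},\qquad \delta=\frac1{6R\Lambda^*},\qquad\beta=s^{1/D}.$$
A node $v$ is *balanced* if both its children have more than $|T_v|/B$ leaves. For the current expansion, define
$$\Phi=\sum_a w_a\beta^{|S_a|},\qquad\Phi_j=\sum_{a:\,j\in S_a}w_a\beta^{|S_a|}.$$

> **Algorithm 1: Rebalance**
>
> Start with $Q=\mathcal X$ and the expansion of Lemma 4.2(a). As soon as $\Phi<1/2$, stop and output the constant value of $f$ on $Q$. Until then, repeat the following *pass*.
>
> 1. Set $J=\emptyset$ and start at the root of $T$.
> 2. At each internal node $v$, with feature $j$, apply the first case that holds.
>    - (a) If $x_j$ has already been queried, follow its value.
>    - (b) If $v$ is balanced or $\Phi_j\ge\delta\Phi$, query $x_j$ and follow its value. Restrict $Q$ accordingly and delete $j$ from every $S_a$. Absorb terms with empty sets into $c_0$.
>    - (c) Otherwise move to the smaller child. Add $j$ to $J$, and record the value of $x_j$ that leads to this child.
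> 3. At the leaf, apply Lemma 4.2(c) with the recorded values. Keep the new expansion if it has smaller $\Phi$.

**Proposition 4.3.** Let $f$ be an $(s,D)$-classifier on binary features, and let $2\le R\le s$. Then $f$ has a tree of depth at most $35R\Lambda^*D$ with at most $s^{4\log s/\log R}$ leaves.

**Continuous features.** A threshold query does not fix a continuous feature, so step 2(b) no longer shortens the terms. Appendix A gives a different pass, with the following guarantee.

**Theorem 4.4.** Let $f$ be an $(s,D)$-classifier on any product space, let $2\le R\le s$, and put $h=\log s/\log R$. Then $f$ has a tree of depth at most $36R^2D\log^3s$ with at most $(8R^3D\log s)^{6h^2}$ leaves. In particular:

- depth $144D\log^3s$ allows size $s^{O(\log s\log D)}$;
- for $36D^5\le\Lambda\le s/D$, depth $\Lambda D$ allows size $s^{O(\log s/\log\Lambda)}$.

Both lower bounds of Theorem 4.1 also hold over $\mathbb R^p$: read each bit as $\mathbb 1\{x_j>1/2\}$, and restrict any competing tree to $\{0,1\}^p$. Thus the second bound, together with the trivial bound $2^D$, is tight in the range of Theorem 4.1(3).

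### 4.2 Forcing Exponential Size Below the Critical Slack

Fix integers $K,m\ge2$. Let $g=2^t$ be the power of two in $[8K\log K,\,16K\log K)$, and put $n=mg$.

The input has $K$ *columns*, each consisting of $m$ *blocks* of $g$ *cells*. Each block has $t$ address bits, which *select* one of its cells. Each cell holds a mark bit, a flag bit and one pointer into each column. A pointer consists of $\lceil\log n\rceil$ bits, mapped onto the $n$ cells of its target column by a fixed surjection.

A cell is *active* if it is both marked and selected. A column *wins* if:

- exactly one of its cells is marked;
- this cell is active and has flag 1; and
- this cell's pointers into the other $K-1$ columns all lead to active cells with flag 0.

The *column classifier* predicts 1 exactly when some column wins.

A tree can locate the only possible winner in two ways. Reading the addresses is fast, but each address bit doubles the size. Scanning the marks keeps the tree small, but costs $n$ queries in every column.

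**Proposition 4.5.** The column classifier has a tree of depth at most $3n$ and a tree with at most $n^{5K}$ leaves. Every tree for it of depth at most $Kn/4$ has at least $2^{n/(64\log K)}$ leaves.

### 4.3 Forcing Superpolynomial Size Far Above the Critical Slack

Fix integers $k\ge1$ and $\tau\ge5$, and put $n=k\tau$. Fix an integer $H$ with $n\le H\le2^n$, and put $N=2^\tau H$. The input consists of $N$ *hint bits* $z_1,\dots,z_N$ and $n$ *gadgets*, arranged in $\tau$ groups of $k$.

**Gadgets.** A gadget has $k$ players. For each pair of players, one bit says which beats the other. Each player also holds a word of $42k$ bits. The gadget is in *state* $(u,w)$ if player $u$ beats all the others and holds word $w$.

To *read* a gadget, run a fixed knockout tournament and query the winner's word. This takes fewer than $43k$ queries and returns $w$ whenever the gadget is in a state $(u,w)$.

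**Panels.** A *panel* contains one gadget from each group. We fix panels $A_1,\dots,A_N$, one per hint bit, with repetitions allowed. A panel is *bad* for a set $E$ of gadgets if at least $\tau/3$ of its members lie in $E$.

**Rules.** A *rule* consists of a set $E$ of $\lfloor n/100\rfloor$ gadgets, a state for every gadget, and an index $j\le N$. An input *satisfies* the rule if:

- every gadget outside $E$ is in its assigned state;
- $z_j=1$; and
- $z_i=0$ whenever $A_i$ is bad for $E$.

A *hint classifier* is a disjunction of rules. A hint bit equal to 1 guarantees that its panel is not bad for any satisfied rule. A deep tree can therefore scan the hints and then read a single panel. A shallow tree cannot finish the scan.

**Proposition 4.6.** The panels and rules can be chosen so that the hint classifier has a tree of depth at most $86kn+6H$ and a tree with at most $2^{48n}$ leaves, while every tree for it of depth at most $N/2$ has more than $2^{kn/400}$ leaves.

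## 5 Consequences for Compression

A natural policy is to search to a fixed multiple of the original depth. Its worst-case loss is exponential for every multiple.

**Corollary 5.1.** For each fixed $\Lambda\ge2$ and all sufficiently large $s$,
$$\max_D P(s,D,\Lambda)=s^{\Theta(1/\Lambda)},$$
with absolute constants in the exponent.

Another policy is to keep increasing the bound. A depth-$D$ tree has at most $2^D$ leaves, so depth $2^D$ always suffices to reach the unconstrained optimum. Exponential depth can be necessary even for a very coarse approximation.

**Corollary 5.2.** For every integer $C\ge1$, there are $\varepsilon>0$ and trees $T$ of arbitrarily large depth $D$ such that
$$L(T,2^{\varepsilon D})>L(T,\infty)^C.$$

## 6 Conclusion

A depth bound can cost an exponential factor in size below depth $\Theta(D\log s/\log D)$. Above that depth the cost is at most quasi-polynomial, and its exponent decays only with the logarithm of the slack.

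These are asymptotic worst-case results about which trees exist. They do not bound the time needed to construct the trees, or predict the loss on the depth-3 ensembles of [1].

Some gaps remain. For $70\Lambda^*\le\Lambda\le(35\Lambda^*)^2$, our bounds on $P$ can differ by a factor $O(\log\log s)$. Our lower bounds also require $D$ to be at most a small power of $s$. For continuous features, we locate the slack needed for quasi-polynomial size only between $\Omega(\log s/\log D)$ and $O(\log^3s)$.

## References

[1] H. McTavish, J. Donnelly, M. Seltzer, C. Rudin. Compressing collections of trees with decision equivalence. arXiv:2611.36758, 2026.

[2] H. Zantema. Decision trees: equivalence and propositional operations. Utrecht University technical report, 1998.

[3] H. Zantema, H. Bodlaender. Finding small equivalent decision trees is hard. *Int. J. Found. Comput. Sci.*, 2000.

[4] D. Sieling. Minimization of decision trees is hard to approximate. *J. Comput. Syst. Sci.*, 2008.

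[5] C. Koch, C. Strassle, L.-Y. Tan. Superconstant inapproximability of decision tree learning. arXiv:2407.01402, 2024.

[6] I. Chikalov, S. Hussain, M. Moshkov. Totally optimal decision trees for Boolean functions. *Discrete Appl. Math.*, 2016.

[7] M. Moshkov. Time and space complexity of deterministic and nondeterministic decision trees. arXiv:2201.01013, 2022.

[8] A. Ehrenfeucht, D. Haussler. Learning decision trees from random examples. *Inf. Comput.*, 1989.

[9] A. Chattopadhyay, Y. Dahiya, N. Mande, J. Radhakrishnan, S. Sanyal. Randomized versus deterministic decision tree size. STOC 2023.

[10] Y. Dahiya, M. Mahajan. On (simple) decision tree rank. arXiv:2209.12877, 2022.

[11] S. de Rezende, N. Fleming, D. Janett, J. Nordström, S. Pang. Truly supercritical trade-offs for resolution, cutting planes, monotone circuits, and Weisfeiler–Leman. arXiv:2411.14267, 2024.

[12] M. Göös, G. Maystre, K. Risse, D. Sokolov. Supercritical tradeoffs for monotone circuits. STOC 2025.

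[13] E. Kushilevitz, Y. Mansour. Learning decision trees using the Fourier spectrum. *SIAM J. Comput.*, 1993.

[14] H. Y. Tsang, C. H. Wong, N. Xie, S. Zhang. Fourier sparsity, spectral norm, and the log-rank conjecture. arXiv:1304.1245, 2013.

[15] A. Shpilka, A. Tal, B. L. Volk. On the structure of Boolean functions with small spectral norm. arXiv:1304.0371, 2013.

[16] R. Brent. The parallel evaluation of general arithmetic expressions. *J. ACM*, 1974.

[17] M. Göös, T. Pitassi, T. Watson. Deterministic communication vs. partition number. FOCS 2015.

[18] P. Pudlák, R. Impagliazzo. A lower bound for DLL algorithms for $k$-SAT. SODA 2000.

[19] A. Chattopadhyay, N. Mande, S. Sherif. The log-approximate-rank conjecture is false. STOC 2019.

[20] D. Zuckerman. Randomness-optimal oblivious sampling. *Random Struct. Algorithms*, 1997.

## Appendix A: Additional Algorithm Details

Here $2\le R\le s$ and $h=\log s/\log R\ge1$. We first rebalance a tree that uses few features.

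**Lemma A.1.** Let $U$ have at most $s$ leaves and use at most $q$ features, where $q\ge1$. The leaf of $U$ reached by an input can be determined by a tree that uses only queries of $U$, has depth at most $6hRq$, and has at most $(4R^2q)^{2h}$ leaves.

*Proof.* We give a stage of depth at most $3Rq$, with at most $4R^2q$ outcomes, that reduces the number of possible leaves from $n=|U|$ to at most $\max\{1,n/R\}$. After each stage we delete the excluded leaves and contract nodes with one surviving child. Then $\lceil h\rceil\le2h$ stages suffice.

If $n\le R$, run $U$. Otherwise put $\theta=n/R$. Starting at the root, play the following round while the current node $v$ has $|U_v|>\theta$.

Let $u$ be a deepest node of $U_v$ with $|U_u|\ge|U_v|-\theta$. The path from $v$ to $u$ imposes at most $2q$ nonredundant conditions, one lower and one upper bound per feature. Check them in turn. If one fails, stop, since at most $\theta$ leaves remain possible. If all hold and $u$ is a leaf, stop. Otherwise ask the query at $u$ and move to the resulting child, which has fewer than $|U_v|-\theta$ leaves.

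Every execution has at most $R$ rounds, so the depth is at most $R(2q+1)\le 3Rq$. Among the nodes at which a round can start, the lowest ones have disjoint subtrees with more than $\theta$ leaves each, so there are at most $R$ of them. Hence there are at most $R^2$ starting nodes in total. Each is reached by a single history and contributes at most $2q+2\le4q$ outcomes. ∎

**A pass for continuous features.** Let $Q$ be the current box, and let the current expansion have weight $W$. Call feature $j$ *heavy* if
$$\sum_{a:\,j\in S_a}w_a\ge\frac{W}{2R\log s},$$
and *light* otherwise.

1. From the small tree $T$, remove all branches that no point of $Q$ follows, and contract. Call the result $T_Q$.
2. Going down from the root, replace each node that queries a light feature by its smaller subtree, with sizes measured in $T_Q$. Call the result $U$.
3. Use Lemma A.1 to find the leaf $\ell$ of $U$ reached by the input. The answers restrict $Q$ to a box $Q'$.
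4. Let $J$ be the set of light features on the path to $\ell$ in $T_Q$. Fix a point $y\in Q$ that reaches $\ell$ in $T_Q$. Apply Lemma 4.2(c) on $Q'$, overwriting each $j\in J$ with $y_j$.

## Appendix B: Theorem Proofs

### Proof of Lemma 4.2

(a) The thresholds of the small tree cut $\mathcal X_j$ into finitely many nonempty intervals. Pick one point in the lowest and one in the highest. Let the operator $E_j$ average a function over these two values of $x_j$. For $S\subseteq\{1,\dots,p\}$, put
$$f_S=\prod_{j\in S}(\mathrm{Id}-E_j)\prod_{j\notin S}E_j\,f.$$
The operators commute, $f=\sum_Sf_S$, and $f_S$ depends only on the features in $S$.

By the shallow tree, $f$ is a sum of functions that each depend on at most $D$ features. The operator $\mathrm{Id}-E_j$ annihilates any function that ignores $x_j$. So $f_S=0$ when $|S|>D$.

By the small tree, $f$ is a sum of at most $s$ products $\prod_jI_j(x_j)$ of interval indicators. For one such product, put $e_j=E_jI_j\in\{0,\frac12,1\}$. The supremum norms of its components sum to
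$$\prod_j\left(e_j+\sup|I_j-e_j|\right).$$
Each factor is at most 1. This is immediate for $e_j\in\{0,\frac12\}$, and $e_j=1$ forces $I_j\equiv1$ on $\mathcal X_j$. Hence $\sum_S\sup|f_S|\le s$. Take $c_0=f_\emptyset$, and take the other nonzero $f_S$ as the terms.

(b) Any two values of $f$ on $Q$ differ by at most twice the weight, which is less than 1.

(c) On $Q$ we have $f=f\circ\sigma+\sum_a(g_a-g_a\circ\sigma)$. The first summand is constant, and the terms with $S_a\cap J=\emptyset$ vanish. Each remaining term depends only on $S_a$ and is bounded by $2w_a$. ∎

### Proof of Proposition 4.3

Put $h=\log s/\log R\ge1$. If $D\le4h\log s$, the shallow tree has at most $2^D\le s^{4h}$ leaves and we are done. So assume $D>4h\log s$. Then $D>4\log D$, which gives $D>16$ and $B>2$. We analyze Algorithm 1.

**Correctness.** No feature repeats on a path of $T$, so the features in $J$ are still unqueried at the end of the pass. The map $\sigma$ that writes their recorded values therefore sends $Q$ into $Q$. Every point of $\sigma(Q)$ reaches the leaf where the pass ended, so Lemma 4.2(c) applies. Since $\Phi$ is at least the weight, Lemma 4.2(b) justifies the output.

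**Number of passes.** Initially $\Phi\le s\beta^D=s^2$, and $\Phi$ never increases. Consider a completed pass that starts with potential $\Phi^0$. Guesses occur only at unbalanced nodes, so each divides the size of the current subtree by at least $B$. Thus
$$|J|\le\log s/\log B=3\Lambda^*.$$
Each $j\in J$ had $\Phi_j<\delta\Phi^0$ when it was guessed, and later queries do not increase $\Phi_j$. The expansion offered in step 3 therefore has potential at most
$$2\sum_{j\in J}\Phi_j\le6\Lambda^*\delta\,\Phi^0=\Phi^0/R.$$
A pass starts only if $\Phi\ge1/2$. So there are at most $1+\log(2s^2)/\log R\le4h$ passes.

**Size.** Fix the history before a pass. Two different answer sequences within the pass diverge at a node of $T$ and end in disjoint subtrees. A pass thus has at most $s$ outcomes, and the whole tree has at most $s^{4h}$ leaves.

**Depth.** Since $\log s\le D$, concavity gives
$$1-1/\beta=1-2^{-(\log s)/D}\ge\frac{\log s}{2D}.$$
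Querying $x_j$ lowers $\Phi$ by at least $(1-1/\beta)\Phi_j$. A query with $\Phi_j\ge\delta\Phi$ therefore multiplies $\Phi$ by at most $\exp(-\delta\log s/(2D))$. Over all passes together, the number of such queries is at most
$$1+\frac{2D\ln(2s^2)}{\delta\log s}\le1+\frac{6D\ln2}{\delta}\le\frac{5D}\delta=30R\Lambda^*D.$$

Every other query is at a balanced node, where the current subtree shrinks to at most $1-1/B$ times its size. There are at most $B\ln s$ of these per pass. We have $h\log s\le\min\{D,\log^2s\}\le\sqrt D\log s$, and also $\log D\le3.2D^{1/6}$. So their total number is at most
$$4hB\ln s\le4\ln2\cdot D^{5/6}\log s\le9\Lambda^*D\le5R\Lambda^*D.$$
Adding the two counts proves the claim. ∎

### Proof of Theorem 4.4

Start from Lemma 4.2(a), and repeat the pass of Appendix A until the weight is below $1/2$. Then output the constant value of $f$.

Each term involves at most $D$ features, so at most $q=2RD\log s$ features are heavy. The tree $U$ queries only these. Hence $Q'$ and $Q$ agree on every light feature, and the map $\sigma$ of step 4 sends $Q'$ into $Q'$.

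For $x\in Q'$, the point $\sigma(x)$ reaches $\ell$ in $T_Q$. It meets the heavy conditions on that path because $x$ reaches $\ell$ in $U$, and it meets the light conditions because $y$ does. So Lemma 4.2(c) applies.

The path takes the smaller child at every light node, so $|J|\le\log s$. The new weight is at most $2|J|W/(2R\log s)\le W/R$. There are therefore at most $1+\log(2s)/\log R\le3h$ passes. By Lemma A.1, the total depth is at most $18h^2Rq\le36R^2D\log^3s$, and the size is at most
$$(4R^2q)^{6h^2}=(8R^3D\log s)^{6h^2}.$$

For the first special case, take $R=2$ and use $\log s\le D$. For the second, take $R=(\Lambda D/36)^{1/6}$. Then $\log s\le D\le R\le s$ and $\log R=\Omega(\log\Lambda)$. The depth is at most $36R^6=\Lambda D$, and the size is at most $R^{48h^2}=s^{48h}$. ∎

### Proof of Proposition 4.5

We have $t+2\le6+\log K+\log\log K\le8\log K$, so $K(t+2)\le g$. Consequently
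$$K\lceil\log n\rceil\le K(t+m)\le Km(t+2)\le n.$$

**A shallow tree.** In every block, read the address and then the mark and flag of the selected cell. This takes $Km(t+2)\le n$ queries and reveals all active cells with their flags.

A winning column must be the only column without an active cell of flag 0. If there is not exactly one such column, predict 0. Otherwise read its $n$ marks and, if exactly one cell is marked, that cell's pointers. This decides whether the column wins. The depth is at most $3n$.

**A small tree.** In each column, scan the marks until a second marked cell appears or the column ends. If exactly one cell is marked, read its flag. Each column has $1+2n+\binom n2\le n^2$ outcomes.

A winning column has exactly one marked cell, and that cell has flag 1. No other column can then have this property, since each has a marked cell of flag 0. If there is not exactly one column with the property, predict 0. Otherwise read the pointers of its marked cell, with at most $(2n)^K$ outcomes. It remains to check a conjunction of at most $K(t+2)\le n$ literals. The size is at most $n^{2K}(2n)^K(n+1)\le n^{5K}$.

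**The lower bound.** Take a correct tree of depth at most $Kn/4$, without repeated queries on any path. We answer its queries with a randomized adversary.

The *load* of a column is the number of its queried cell bits (marks, flags and pointer bits), plus $g$ times the number of its queried address bits. A cell is *fresh* if none of its bits, and none of its block's address bits, has been queried. A column of load less than $n$ has a fresh cell.

All columns start *open*. In an open column, the adversary answers 0 for a cell bit and tosses a fair coin for an address bit. If a query would raise the load of an open column to $n$ or more, the adversary first *closes* the column. To do so, it fixes all unqueried bits of the column so that some fresh cell is active with flag 0. This query and all later ones in the column are answered accordingly.

While some column is open, both predictions remain possible:

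- Leave all cells of that column unmarked. It then has no active cell, so no column wins.
- Close the other open columns. Make a fresh cell of the remaining column its only marked cell, select it, give it flag 1, and point it at an active cell of flag 0 in each other column. This column then wins.

So every column is closed when a leaf is reached. Just before closing, each column had load at least $n-g\ge n/2$, all accumulated while it was open. If $r$ coins were tossed, then $Kn/4+gr\ge Kn/2$. Hence
$$r\ge\frac{Kn}{4g}\ge\frac n{64\log K}.$$
A leaf determines the coin tosses that lead to it. Each leaf is therefore reached with probability at most $2^{-n/(64\log K)}$, which gives the bound. ∎

### Proof of Proposition 4.6

Note that $n\ge5$, $k\le n/5$ and $N\le2^{2n}$. We use the Chernoff bound $\Pr[Y\ge y]\le(e\mu/y)^y$, which holds for $y\ge\mu$ when $Y$ is a sum of independent indicators with mean at most $\mu$.

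**Choosing the panels.** Choose the panels independently and uniformly. Fix a set $E$ of $\lfloor n/100\rfloor$ gadgets. A random panel contains at most $\tau/100$ members of $E$ in expectation, so it is bad with probability at most $(3e/100)^{\tau/3}\le2^{-\tau}$.

The expected number of bad panels is thus at most $H$. It reaches $6H$ with probability at most $(e/6)^{6H}\le2^{-6n}$. A union bound over at most $2^n$ sets lets us fix panels with the following property.

> (P1) Every set of $\lfloor n/100\rfloor$ gadgets has fewer than $6H$ bad panels.

Each rule is now a conjunction of at most $43kn+6H$ literals. It may be unsatisfiable, which does no harm.

**Choosing the rules.** Draw $M=2^{5n}$ rules independently. In each rule, choose $E$, the states and $j$ independently and uniformly. We claim that the next two properties hold together with positive probability.

> (P2) On no panel do two of the rules assign the same words to $\tau/3$ or more gadgets.
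>
> (P3) Suppose a partial assignment fixes at most $kn/400$ gadget bits and at most $N/2$ hint bits, with all fixed hint bits equal to 0. Then it extends to an input that satisfies some rule.

By a union bound, (P2) fails with probability at most
$$M^2N\,2^\tau\,2^{-42k\tau/3}\le2^{10n+2n+n-14n}=2^{-n}.$$

For (P3), fix such a partial assignment. Call a gadget *exposed* if more than $k/4$ of its bits are fixed. At most $\lfloor n/100\rfloor$ gadgets are exposed. The assignment extends to satisfy a random rule if three events occur.

1. The set $E$ contains all exposed gadgets. At least one choice of $E$ does, so this has probability at least $2^{-n}$.
2. In each unexposed gadget, no fixed bit involves the assigned player. The fixed bits of such a gadget involve at most $k/2$ players, so this has probability at least $2^{-n}$, independently of $E$.
3. The bit $z_j$ is not fixed and $A_j$ is not bad for $E$. Given $E$ and the states, this has probability at least $\frac12-6\cdot2^{-\tau}\ge\frac14$, by (P1).

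So all $M$ rules fail with probability at most $\exp(-M2^{-2n-2})=\exp(-2^{3n-2})$. The number of input bits is
$$V\le N+43k^2n\le2^{2n+1},$$
and $2^{3n-2}\ge4V$. There are at most $3^V$ partial assignments, so (P3) fails with probability at most $3^Ve^{-4V}<1/2$. This proves the claim. Fix such rules, and let $f$ be their disjunction.

Say that a rule *matches* an input on a panel if its words agree with the readings of more than $2\tau/3$ gadgets of that panel. By (P2), at most one rule matches on each panel. A satisfied rule matches on every panel that is not bad for its set $E$.

**A small tree.** Scan the hint bits. If all are 0, no rule is satisfied, so predict 0. Otherwise stop at the first $i$ with $z_i=1$, and read the gadgets of $A_i$ with at most $43k\tau=43n$ queries.

Since $z_i=1$, the panel $A_i$ is not bad for any satisfied rule. So any satisfied rule matches on $A_i$. Check the unique matching rule, or predict 0 if there is none. As $43kn+6H+1\le2^{2n}$, the size is at most $1+N\cdot2^{43n}\cdot2^{2n}\le2^{48n}$.

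**A shallow tree.** Read all gadgets, using at most $43kn$ queries. A satisfied rule matches on more than $N-6H>N/2$ panels, and at most one rule can match on more than half of the panels. Check that rule, or predict 0 if there is none. The depth is at most $86kn+6H$.

**The lower bound.** Take a tree for $f$ of depth at most $N/2$. Run it with all hint bits 0 and uniformly random gadget bits. The leaf reached predicts 0, and its path fixes at most $N/2$ hint bits, all to 0. By (P3), the path must fix more than $kn/400$ gadget bits. Each leaf is therefore reached with probability less than $2^{-kn/400}$. ∎

### Proof of Theorem 4.1

Throughout, $c\le1/2400$ is a sufficiently small constant.

**Part 1.** Use Proposition 4.5 with $K=\lceil24\Lambda\rceil$ and $m=\lfloor D/(3g)\rfloor$. Since $\log s\le D$, we have
$$K\le25\Lambda\le25cD/\log D\le D.$$
Hence $g\le16K\log K\le400cD\le D/6$. It follows that $m\ge2$ and $D/6\le n\le D/3$.

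The shallow tree has depth at most $3n\le D$. The small tree has at most $D^{125\Lambda}\le D^{\Lambda^*}=s$ leaves. Finally, $Kn/4\ge\Lambda D$ and $\log K\le6\log\Lambda$, so
$$P(s,D,\Lambda)\ge\frac{n}{64\log K}\ge\frac{D}{2304\log\Lambda}.$$

**Part 2.** Apply Proposition 4.3 with $R=\Lambda/(35\Lambda^*)$, and recall that $P\le D$.

**Part 3.** Use Proposition 4.6 with
$$\tau=\lceil\log\Lambda\rceil+5,\qquad H=\lfloor D/12\rfloor,\qquad k=\lfloor\kappa\rfloor,\quad\text{where }\kappa=\min\left\{\frac{\log s}{48\tau},\sqrt{\frac D{172\tau}}\right\}.$$
We first check its hypotheses. From $2\le\Lambda\le s^c$ we get $D\ge\log s\ge1/c$, and
$$\tau\le7\log\Lambda\le7c\log s\le7cD.$$
So $\kappa\ge1$ and $k\ge\kappa/2$. Next, $n\le kn\le D/172\le H$. Also
$$n\ge\min\left\{\frac{\log s}{96},\sqrt{\frac D{688}}\right\}\ge\log D,$$
because $\log D\le c\log s$ and $D\ge1/c$ is large. Thus $H\le2^n$.

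The shallow tree has depth at most $86kn+6H\le D$, and the small tree has at most $2^{48k\tau}\le s$ leaves. Since $H\ge D/16$, we have $N/2=2^{\tau-1}H\ge\Lambda D$. Therefore
$$P(s,D,\Lambda)\ge\frac{k^2\tau}{400}\ge\frac{\kappa^2\tau}{1600}=\Omega\!\left(\min\left\{D,\frac{\log^2s}{\log\Lambda}\right\}\right).$$

For the final assertion, $\Lambda\ge(35\Lambda^*)^2$ gives $\log(\Lambda/(35\Lambda^*))\ge\frac12\log\Lambda$, so parts 2 and 3 match. ∎

### Proof of Corollary 5.1

For the lower bound, apply Theorem 4.1(1) with $D=\lfloor s^{c/\Lambda}\rfloor$. For the upper bound, if $D\le s^{70/\Lambda}$ then $P\le D\le s^{70/\Lambda}$. Otherwise $\Lambda>70\Lambda^*$, and Theorem 4.1(2) gives $P\le4\log^2s$. ∎

### Proof of Corollary 5.2

Use Proposition 4.6 with $k=19200C$, $H=n$ and $\tau\to\infty$. Let $T$ be the shallow tree and $D$ its depth. With $\varepsilon=1/((86k+6)k)$, we have $\varepsilon D\le\tau$, so $2^{\varepsilon D}\le N/2$. Hence
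$$L(T,2^{\varepsilon D})>2^{kn/400}=(2^{48n})^C\ge L(T,\infty)^C.$$
For large $\tau$ we also have $D\le N/2$. Then $2^D\ge|T|>2^{48Cn}$, so $D$ is unbounded. ∎
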